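\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\begin{document}

\title{Learning to take turns in public good games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether identical logit learners in a well-mixed voluntary public good game can end up in different roles. At a fixed point they cannot: for any number $N$ of players there is exactly one interior fixed point, and it is symmetric. In the limit of long memory, however, we find periodic orbits on which the players contribute one after another. These `rotas' exist for every $N\geq3$, on open sets of payoff parameters. For two families of rotas we prove an exact existence criterion and a parity law: a rota is linearly stable if and only if $N$ is even and below an explicit threshold. Stable rotas survive at sufficiently long finite memory, withstand noise for exponentially long times, and can coexist with a stable fixed point. At long memory they pay each player slightly more than deterministic learning from any homogeneous start.
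\end{abstract}

\maketitle

\section{Introduction}

When participation in a public good game is voluntary, contributing, defecting and abstaining displace one another in a cycle. Hauert, De Monte, Hofbauer and Sigmund \cite{Hauert} analysed the resulting oscillations in an infinite population. They found a Hamiltonian structure, and showed that the oscillations bring no net benefit: on average everybody earns the payoff of a player who stays away.

Bladon and Galla \cite{BG} replaced the population by a fixed group of $N$ learners with fading memory. Such a group has a freedom that a single population lacks, since each member has a history of her own. The deterministic analysis of the well-mixed game in \cite{BG} concentrates on players who start from identical strategies, as other starts were seen numerically to lead to the same fixed point. We here ask what this restriction leaves out. Can identical learners divide the work among themselves?

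There are precedents for either answer. In zero-sum games with pairwise interactions, continuous-time logit learning converges to a unique equilibrium \cite{LPS}, whereas in the hawk-dove game it has asymmetric fixed points \cite{RG}. Best-response learning can also approach closed polygons \cite{Shapley,GH,BHH}, and cycles can pay more than equilibrium play \cite{KLPT,OvS}. The closest general work is that of Biggar and Papadimitriou \cite{BP}, which builds on \cite{KS}. It reduces the stability of a given cycle in a given game to an eigenvalue test, and it proves stability for cycles from which no profitable deviation leads away. The cycles found below are not of that kind, as they pass through a profile at which all $N$ players would gain by deviating. We use the same type of return map, and solve its stability problem for all $N$.

We show that a static division of labour is impossible, but that a division in time can occur. The players can form a {\em rota}, in which they contribute one at a time in a fixed cyclic order. Our main result is that the rotas we construct are unstable in every group of odd size, and stable in groups of even size below an explicit threshold. A group with a unique, stable fixed point can thus have $(N-1)!$ further attracting states, one for each order. These statements concern long memory and restricted ranges of the payoff parameters. The ranges do not contain the default values of \cite{BG}, so there is no conflict with the simulations reported there.

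Sec.~\ref{sec:model} sets up the model, and Sec.~\ref{sec:hom} treats fixed points and homogeneous starts. Rotas and their return map are introduced in Sec.~\ref{sec:rota}, and existence and stability are settled in Sec.~\ref{sec:char}. In Sec.~\ref{sec:noise} we return to finite memory and noise, before concluding in Sec.~\ref{sec:concl}.

\section{Model and definitions}\label{sec:model}

\subsection{Public good game}

Each of $N\geq2$ players contributes one unit (C), defects (D) or is a loner (L). As in \cite{BG}, a player who faces $n_C$ other contributors and $n_D$ other defectors receives
\begin{equation}
\pi_C=-1+\frac{r(n_C+1)}{1+n_C+n_D},\qquad \pi_D=\frac{rn_C}{1+n_C+n_D},\qquad \pi_L=\sigma. \label{pay}
\end{equation}
We assume throughout that $1<r<N$ and $0<\sigma<r-1$.

\subsection{Reinforcement learning}

Player $i$ chooses action $s$ with probability proportional to $e^{\beta q_{i,s}}$, where $\beta>0$. At each update the score $q_{i,s}$ is multiplied by $1-\lambda$, with $0<\lambda\leq1$. It is then increased by the mean payoff that $s$ would have earned in the last $\Omega$ rounds.

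Only score differences matter. We fix a reference action, and let $Z_i=(U_i,V_i)$ be $\lambda$ times the scores of the other two actions relative to it. Let $F_i(\mathbf s)$ be the corresponding payoff differences at the pure profile $\mathbf s$. They do not depend on the action of $i$ herself. Then
\begin{equation}
Z(t+1)=Z(t)+\lambda\Big[\sum_{\mathbf s}\nu_t(\mathbf s)F(\mathbf s)-Z(t)\Big], \label{map}
\end{equation}
and player $i$ uses the weights $1:e^{U_i/T}:e^{V_i/T}$, where $T=\lambda/\beta$. In stochastic learning $\nu_t$ is the empirical distribution of the $\Omega$ profiles played. In deterministic learning ($\Omega=\infty$) it is the product of the mixed strategies. By a long-run payoff we mean any limit point of a player's time-averaged payoff.

\subsection{Long-memory limit}

We speak of long memory when both $\lambda$ and $T$ are small, as happens for $\lambda\to0$ at fixed $\beta$. In the time $\tau=\lambda t$ the limiting equation is the best-response flow
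\begin{equation}
dZ/d\tau=F(\mathbf s)-Z, \label{flow}
\end{equation}
where $\mathbf s$ consists of each player's highest-scoring action. The limit is justified, where we need it, in Sec.~\ref{sec:noise}.

\section{Fixed points and homogeneous learning}\label{sec:hom}

In this section learning is deterministic and the reference action is L, with $U$ referring to C and $V$ to D. We put $(u_i,v_i)=Z_i/T$ and $h_i=\ln(e^{u_i}+e^{v_i})$. Player $i$ participates with probability $p_i=1/(1+e^{-h_i})$. Given that she does, she contributes with probability $f_i=1/(1+e^{v_i-u_i})$. The function $h(u,v)$ is convex, with gradient $(f,1-f)$.

\subsection{Homogeneous profiles}

Suppose that all opponents use the same $(p,f)$. The mean of $1/(1+n_C+n_D)$ is then $\alpha(p)=\int_0^1(1-ps)^{N-1}ds$, and the expected payoffs are $\pi_C=r-1-r(1-f)(1-\alpha)$ and $\pi_D=rf(1-\alpha)$. Define $G(h)$ by $G'=r(1-\alpha)$ and $G(-\infty)=0$, and let $J(u,v)=(-v,u)$. We obtain
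\begin{equation}
(\pi_C-\sigma,\pi_D-\sigma)=J\nabla H,\qquad H(u,v)=G(h)-\sigma u-(r-1-\sigma)v. \label{ham}
\end{equation}
This is the counterpart, for the payoffs (\ref{pay}), of the Hamiltonian structure in \cite{Hauert}. Since $G',G''>0$, the Hessian $H''$ is positive definite, with determinant $\omega^2=G'G''f(1-f)$. From $-p\alpha'=\alpha-(1-p)^{N-1}$ we get $G''\leq r\alpha$, and so $0<\omega\leq r/4$.

\subsection{Uniqueness of the fixed point}

{\bf Result 1.} {\em The deterministic map (\ref{map}) has exactly one fixed point, and all players use the same strategy there. Its eigenvalues are $1-\lambda\pm i\beta\omega$ and, each $N-1$ times, $1-\lambda\pm i\beta\omega/(N-1)$. In particular it is stable if $\beta r<4\sqrt\lambda$.}

Existence follows from Brouwer's theorem, applied to $Z\mapsto\sum_{\mathbf s}\nu(\mathbf s)F(\mathbf s)$. To prove symmetry, fix two players $i,j$, and let $n$ be the random number of participants among the others. Let $\eta>0$ be the mean of $r/[(n+1)(n+2)]$. For $m\neq i,j$ let $\eta_m\geq0$ be the mean of the same quantity times the indicator that $m$ participates. Comparing the three actions of $j$ in Eq.~(\ref{pay}) gives
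\[
\pi_{i,C}=K_C+\Phi_j-\eta p_j(1-f_j),\qquad \pi_{i,D}=K_D+\Phi_j+\eta p_jf_j,\qquad \Phi_j=p_j\sum_{m\neq i,j}\eta_m(f_j-f_m).
\]
Here $K_C$ and $K_D$ are the expected payoffs when $j$ abstains. The same formulae, with the same constants, hold with $i$ and $j$ interchanged. Write $\Delta$ for the value at $i$ minus the value at $j$. At a fixed point,
\begin{equation}
T\Delta u=-\Delta\Phi+\eta\,\Delta[p(1-f)],\qquad T\Delta v=-\Delta\Phi-\eta\,\Delta[pf]. \label{diff}
\end{equation}
Thus $T\Delta(u-v)=\eta\Delta p$, so $p$ and $f$ rank the players in the same way.

If the players are not all alike, take $i$ with the largest $p$ and $j$ with the smallest. Then $f_i>f_j$, and $f_j\leq f_m\leq f_i$ for all $m$, so that $\Delta\Phi\geq0$. Convexity of $h$ and Eq.~(\ref{diff}) give the contradiction
\[
0<T\Delta h\leq T[f_i\Delta u+(1-f_i)\Delta v]=-\Delta\Phi-\eta p_j(f_i-f_j)<0.
\]
Every fixed point is therefore homogeneous, and $\mathbf u=(u,v)$ solves $T\mathbf u=J\nabla H(\mathbf u)$. Two solutions satisfy $(\mathbf u-\mathbf u')\cdot[\nabla H(\mathbf u)-\nabla H(\mathbf u')]=0$, so they coincide by strict convexity.

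Finally, by symmetry and Eq.~(\ref{ham}), the derivative of the payoffs of $i$ with respect to $\mathbf u_j$ is $JH''/(N-1)$ for each $j\neq i$. The Jacobian thus acts as $1-\lambda+\beta JH''$ on homogeneous perturbations, and as $1-\lambda-\beta JH''/(N-1)$ on perturbations that sum to zero. The eigenvalues of $JH''$ are $\pm i\omega$, which completes the proof.

\subsection{Homogeneous starts at long memory}

{\bf Result 2.} {\em Let $\varepsilon>0$, and let $\lambda$ and $T$ be sufficiently small. Every deterministic orbit with a homogeneous start has $\limsup_t|Z_i(t)|\leq\varepsilon$, and long-run payoffs of at most $\sigma+\varepsilon$. For $N=2$ this holds for all starts.}

Since $\alpha$ is a polynomial with $\alpha(0)=1$ and $\alpha(1)=1/N$, the function $H$ differs by at most a constant $K$ from
\[
H_\infty(u,v)=r(1-1/N)\max(0,u,v)-\sigma u-(r-1-\sigma)v.
\]
This function is convex and positively homogeneous. It is positive away from the origin, because $0<\sigma<r-1<r(1-1/N)$. On a homogeneous orbit let $Z\in\mathbb R^2$ denote the common state. The bounded vector $\psi=\nabla H(Z/T)$ satisfies
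\[
H_\infty(Z')\geq H_\infty(Z)+\psi\cdot(Z'-Z)-2KT\qquad\mbox{for all }Z'.
\]
Every orbit eventually enters a fixed ball and stays in it. Take any sequence of orbits in this ball with $\lambda,T\to0$, interpolated linearly in $\tau$. Along a subsequence $Z$ converges locally uniformly and $\psi$ converges weakly. The limit obeys $\dot Z=J\psi-Z$, and $\psi$ is a subgradient of $H_\infty$ at $Z$ for almost all $\tau$. Hence, almost everywhere,
\[
dH_\infty/d\tau=\psi\cdot\dot Z=-\psi\cdot Z=-H_\infty.
\]
All limits therefore lie within $\varepsilon/2$ of the origin after a fixed time. For small $\lambda$ and $T$, orbits started anywhere in the ball then lie within $\varepsilon$ after that time, which gives the first claim. For $N=2$, Eq.~(\ref{ham}) applies to any opponent. The limits obey $\dot Z_1=J\psi_2-Z_1$ and $\dot Z_2=J\psi_1-Z_2$, and the same argument works with $H_\infty(Z_1)+H_\infty(Z_2)$. This is the familiar Lyapunov argument for zero-sum games \cite{HS}.

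For the payoffs, let $\pi_i(t)$ be the expected payoff of player $i$. By convexity, one update increases $T\ln(1+e^{U_i/T}+e^{V_i/T})$ by at least $\lambda[\pi_i(t)-\sigma-|Z_i(t)|]$. This function is bounded along the orbit, so averaging over $t$ gives the second claim.

\section{Rotas and their return map}\label{sec:rota}

\subsection{Two ways of taking turns}

We now look for orbits on which most players use a default action O, while at most one uses a second action X and at most one the third action Y. From here on $U$ and $V$ refer to X and Y, relative to O. There are two regimes:
\[
\begin{array}{c|c|c|cccccc}
&(\mathrm{O,X,Y})&\mbox{range}&a&b&g&\ell&g'&\ell'\\ \hline
\mathrm I&(\mathrm{L,C,D})&\frac{2r}3-1<\sigma<\frac r3&\ r-1-\sigma\ &\sigma&\frac r2-b&\frac r2-a&\frac r3-b&\frac r3-a\\[3pt]
\mathrm{II}&(\mathrm{D,L,C})&r>N-1,\ \sigma<\frac rN&\sigma&\ 1-\frac rN\ &\ \frac r{N-1}-1\ &\ \frac rN-a\ &g&\ \frac r{N-1}-a
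\end{array}
\]
All six constants are positive. By Eq.~(\ref{pay}), in both regimes $F_i$ depends as follows on the opponents who depart from O:
\begin{equation}
\begin{array}{c|cccc}
\mbox{opponents}&\mbox{none}&\mbox{one X}&\mbox{one Y}&\mbox{one X and one Y}\\ \hline
F_i&\ (a,-b)\ &\ (a,g)\ &\ (-\ell,-b)\ &(-\ell',g')
\end{array}\label{rates}
\end{equation}

Let $N\geq3$, and label the players modulo $N$. Turn $n$ consists of four consecutive phases, in which everybody not mentioned plays O:
\begin{itemize}
\item[$y_n$:] player $n-1$ plays X and player $n$ plays Y;
\item[$z_n$:] player $n$ plays Y;
\item[$w_n$:] everybody plays O;
\item[$x_n$:] player $n$ plays X.
\end{itemize}
In regime I a sole contributor is joined by a free rider and withdraws. The free rider withdraws too, and later returns as the next contributor. In regime II one member of a group of defectors leaves, which makes contributing worthwhile for the next. In either case each player contributes during exactly one stretch of each round of $N$ turns.

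A {\em rota} is a periodic orbit of Eq.~(\ref{flow}) that runs through these phases, each turn being a relabelled copy of the one before. We require that the only ties for a highest score are the two-way ties at which the listed switches occur. Permuting the players turns one rota into $(N-1)!$ distinct ones.

Write $S_k(\xi)=1+\xi+\dots+\xi^{k-1}$, and put
\begin{gather}
A=g\ell,\qquad \gamma=ab+ag+b\ell,\qquad B_1=A+ab+ag'+b\ell,\qquad B_2=A+ab+ag+b\ell',\nonumber\\
P(\xi)=A(\xi^N-1)+\xi S_{N-2}(\xi)\,(B_1\xi-B_2). \label{P}
\end{gather}
Both $B_1$ and $B_2$ exceed $A$. The difference $B_2-B_1$ equals $r(r-1-2\sigma)/6$ in regime I, and is always positive in regime II. If $B_2>B_1$, the coefficients of $P$ change sign once, and $P(1)<0<P(B_2/B_1)$. So $P$ has a single, simple positive root $\zeta$, with $1<\zeta<B_2/B_1$. We then define
\begin{equation}
w=\frac{AS_{N-1}(\zeta)+b(\ell'-\ell)\zeta S_{N-2}(\zeta)-\gamma\zeta^{N-1}}{S_N(\zeta)},\qquad
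N_*=\frac{2\ln[(B_2-A)/(B_1-A)]}{\ln(B_2/B_1)}. \label{wN}
\end{equation}

{\bf Result 3.} {\em Let $N\geq3$. In either regime a rota exists if and only if
\begin{equation}
B_2>B_1\qquad\mbox{and}\qquad 0<w<\min(A\zeta-ag,\ A-b\ell\zeta). \label{exist}
\end{equation}
It is then unique for each cyclic order. It is linearly (and hence asymptotically) stable if and only if $N$ is even and $N<N_*$. If $N$ is odd or $N>N_*$, it is a hyperbolic saddle with one unstable direction.

For each fixed $N$, both Eq.~(\ref{exist}) and $N<N_*$ hold in regime I if $r$ is close enough to $1$ and $\sigma<(r-1)/2$. They hold in regime II if $N-r$ and $\sigma$ are small enough.}

The proof occupies the rest of this section and the next. A worked example is given in the Appendix.

\subsection{Reduction to a linear map}

We first make the standard change of time that turns Eq.~(\ref{flow}) into straight-line motion \cite{KS,BP}. The vector $\widetilde Z=e^\tau Z$ selects the same actions as $Z$, and in the time $\theta=e^\tau-1$ it obeys $d\widetilde Z/d\theta=F(\mathbf s)$. We use $y_n,z_n,w_n,x_n$ also for the durations of the phases in this time.

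Start on the hyperplane $\Sigma=\{V_0=0\}\subset\mathbb R^{2N}$. Move with the four velocities of turn $0$ until $U_{-1}$, $V_0$, $U_0$ and $V_1$ vanish in succession, allowing negative durations for the moment. Then relabel $i\to i-1$. Each velocity is transversal to the hyperplanes on which its phase begins and ends, the relevant components being $(g,-\ell)$, $(-\ell,-b)$, $(-b,a)$ and $(a,g)$. We thus obtain an invertible linear map $M$ of $\Sigma$. The total duration $\Theta(Z)$ is linear as well.

Orbits near a rota follow the same phases, since all other inequalities are strict. The return map of Eq.~(\ref{flow}) over one turn is therefore
\[
R(Z)=\frac{MZ}{1+\Theta(Z)}.
\]
At a fixed point, $MZ^*=\zeta Z^*$ with $\zeta=1+\Theta(Z^*)>1$. (We show below that this number is the root of $P$ defined above.) The derivative of $R$ there is $(M-Z^*\Theta)/\zeta$. It multiplies $Z^*$ by $1/\zeta$, and acts as $M/\zeta$ modulo $Z^*$. The multipliers of the rota are hence $1/\zeta$ and the remaining eigenvalues of $M$ divided by $\zeta$.

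\subsection{The spectrum}

Each $Z\in\Sigma$ generates durations for all $n\in\mathbb Z$. The score $V_n$ vanishes at the start of $y_n$ and at the end of $z_n$. The score $U_n$ vanishes at the start of $x_n$ and at the end of $y_{n+1}$. By Eq.~(\ref{rates}),
\begin{equation}
bz_n=gy_n,\qquad ax_n=\ell y_{n+1}. \label{short}
\end{equation}
Next we follow $V_n$ from the end of $z_n$ to the start of $y_{n+N}$, and $U_{n-1}$ from the end of $y_n$ to the start of $x_{n+N-1}$. Both net changes vanish:
\begin{align*}
0&=-b(w_n+x_n+y_{n+1})+\sum_{m=n+1}^{n+N-1}[gx_m-b(z_m+w_m)]+g'\sum_{m=n+2}^{n+N-1}y_m,\\
0&=\sum_{m=n}^{n+N-2}[a(w_m+x_m)-\ell z_m]-\ell'\sum_{m=n+1}^{n+N-2}y_m+a(y_{n+N-1}+z_{n+N-1}+w_{n+N-1}).
\end{align*}
Let $E$ be the shift $n\to n+1$. Eliminating $x_n$ and $z_n$ by Eq.~(\ref{short}) gives
\begin{align}
ab\,S_N(E)w_n&=[AE^2S_{N-1}(E)+a(g'-g)E^2S_{N-2}(E)-\gamma E]\,y_n,\label{eqV}\\
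ab\,S_N(E)w_n&=[AS_{N-1}(E)+b(\ell'-\ell)ES_{N-2}(E)-\gamma E^{N-1}]\,y_n.\label{eqU}
\end{align}
We subtract, using $E^{N-1}-E=E(E-1)S_{N-2}$ and $(E^2-1)S_{N-1}=E^N-1+E(E-1)S_{N-2}$. The outcome is $P(E)y_n=0$.

This recurrence has an $N$-dimensional space of solutions. For each of them, Eq.~(\ref{eqU}) fixes $(w_n)$ up to the $(N-1)$-dimensional kernel of $S_N(E)$. The solutions of Eqs.~(\ref{short})--(\ref{eqU}) thus form a space of dimension $2N-1=\dim\Sigma$, on which the shift has characteristic polynomial $S_NP/A$.

The map from $Z$ to its durations is injective. Indeed, if all durations vanish the state never moves, and every coordinate is zero at some switch. This map is therefore an isomorphism, and it conjugates $M$ to the shift. We conclude that
\begin{equation}
\det(\xi-M)=S_N(\xi)P(\xi)/A. \label{char}
\end{equation}

\section{Characterization of rotas}\label{sec:char}

\subsection{Existence}

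A rota requires an eigenvalue greater than one. If $B_2\leq B_1$ then $P(\xi)>0$ for $\xi>1$, and there is none. If $B_2>B_1$ the eigenvalue must be the simple root $\zeta$. By Eqs.~(\ref{short}) and (\ref{eqU}) the durations of its eigenvector are proportional to
\[
(y_n,z_n,w_n,x_n)=\zeta^n(ab,\ ag,\ w,\ b\ell\zeta),
\]
with $w$ as in Eq.~(\ref{wN}). The scale is fixed by $\Theta(Z^*)=\zeta-1$, which proves uniqueness, and it does not affect the signs considered below. The durations are positive exactly when $w>0$.

It remains to check that nobody switches out of turn, and it suffices to follow player $0$. Her score $V_0$ is positive while she is meant to play Y, and $U_0$ is positive while she is meant to play X. We need each of them to be negative between these stretches.

From the end of $z_0$ to the start of $y_N$, the interior local maxima of $V_0$ lie at the ends of $y_2,\dots,y_{N-1}$. For $1\leq m\leq N-1$ the net change of $V_0$ over $z_m,w_m,x_m$ is $\zeta^mI$, where $I=b(A\zeta-ag-w)$. The last maximum equals $-\zeta^{N-1}I$, so $I>0$ is necessary. It is also sufficient, because together with $g'>0$ it makes the maxima increase with $m$.

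From the end of $y_1$ to the start of $x_N$, the interior local maxima of $U_0$ lie at the ends of $x_1,\dots,x_{N-2}$. The net change over $z_m,w_m,x_m$ is $-\zeta^mI'$, where $I'=a(A-b\ell\zeta-w)$. The first maximum equals $-\zeta I'$, so $I'>0$ is necessary. It is also sufficient, because the maxima then decrease with $m$. This proves the criterion (\ref{exist}).

\subsection{Stability and the effect of parity}

The roots of $S_N$ lie on the unit circle, so they give multipliers of modulus $1/\zeta<1$. To locate the roots of $P$ we write
\[
(\xi-1)P=\xi^{N-1}Q_1-Q_2,\qquad Q_1=A\xi(\xi-1)+B_1\xi-B_2,\qquad Q_2=A(\xi-1)+\xi(B_1\xi-B_2).
\]
For $\xi=e^{i\phi}$,
\[
|Q_1|^2-|Q_2|^2=2A\,\mathrm{Re}\big[(\xi-\bar\xi)(\xi-1)(B_1\bar\xi-B_2)\big]=4A(B_2-B_1)\sin^2\phi\geq0.
\]
Moreover $Q_1(1)=B_1-B_2$ and $Q_1(-1)=2A-B_1-B_2$ are non-zero, so $Q_1$ has no zero on the circle. By Rouch\'e's theorem $\xi^{N-1}Q_1-kQ_2$, which has degree $N+1$, has at least $N-1$ zeros in the unit disc for $0\leq k<1$. Letting $k\to1$, we see that $P$ has at most two roots of modulus greater than one, counted with multiplicity.

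One of these is $\zeta$. A second, if there is one, must be real, and hence negative. Since $(-1)^NP(\xi)\to+\infty$ as $\xi\to-\infty$, all multipliers lie inside the unit circle if and only if
\begin{equation}
(-1)^NP(-\zeta)>0. \label{test}
\end{equation}
If the opposite strict inequality holds, one multiplier lies below $-1$ and all others lie inside the circle.

Split $P=P_e+P_o$ into its even and odd parts. As $P(\zeta)=0$, we have $P(-\zeta)=2P_e(\zeta)=-2P_o(\zeta)$. There are two cases.

(i) For odd $N$, Eq.~(\ref{P}) gives
\[
\xi P_e(\xi)-P_o(\xi)=(B_1-A)\xi^N+(B_2-A)\xi.
\]
At $\xi=\zeta$ the left-hand side is $(\zeta+1)P(-\zeta)/2$, and the right-hand side is positive. So $(-1)^NP(-\zeta)<0$, and the rota is a saddle. In the growing mode long and short turns alternate.

(ii) For even $N$, Eq.~(\ref{P}) gives
\[
P_o(\xi)=(B_1\xi^2-B_2)(\xi+\xi^3+\dots+\xi^{N-3}).
\]
Hence $P(-\zeta)$ has the sign of $\kappa-\zeta$, where $\kappa=\sqrt{B_2/B_1}$. Since $\zeta$ is the only positive root of $P$, this is the sign of
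\[
P(\kappa)=(B_2-A)-(B_1-A)\kappa^N,
\]
which in turn is the sign of $N_*-N$.

Finally, in the two limits named in Result 3 we have $a,b\to0$, while $g,\ell,g',\ell'$ have positive limits. Then $B_1/A$, $B_2/A$ and $\zeta$ tend to $1$, and $w/A\to1-1/N$, so Eq.~(\ref{exist}) holds. The bounds $1-1/x\leq\ln x\leq x-1$ give $N_*\geq2B_1/(B_2-A)\to\infty$. This completes the proof of Result 3.

\section{Finite memory, noise and payoffs}\label{sec:noise}

Let $m_i\geq0$ be $\lambda$ times the excess of player $i$'s highest score over her score for L. Along a rota $dm_i/d\tau=\pi_i-\sigma-m_i$, where $\pi_i$ is the payoff she receives. Identities of this type are well known for fictitious play \cite{MSS,OvS}. Averaging over a period shows that every player earns $\sigma+\Gamma$, where $\Gamma$ is the mean of $m_i$. Each player strictly prefers to participate for part of the time, so $\Gamma>0$. This number depends only on $N$, $r$, $\sigma$ and the regime.

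{\bf Result 4.} {\em Suppose that a rota exists, and let $\varepsilon>0$.

(i) If $N$ is even and $N<N_*$, there are a neighbourhood $\mathcal U$ of the rota and a $\delta>0$ such that the following holds for all sufficiently small $\lambda$ and $T$. Every deterministic orbit of Eq.~(\ref{map}) started in $\mathcal U$ stays within $\varepsilon$ of the rota forever, and its long-run payoffs are within $\varepsilon$ of $\sigma+\Gamma$. For any batch size $\Omega\geq1$, stochastic learning started in $\mathcal U$ stays within $\varepsilon$ of the rota for $t$ updates with probability at least $1-2Nt\,\delta^{-1}e^{-\delta\beta/\lambda}$.

(ii) If $N$ is odd or $N>N_*$, then for all sufficiently small $\lambda$ and $T$ at least one deterministic orbit stays within $\varepsilon$ of the rota forever, with long-run payoffs within $\varepsilon$ of $\sigma+\Gamma$.}

We use a compactness argument of the type developed in \cite{BHS}. Call a profile bad if some player's action has a rescaled score more than $\delta$ below her highest. Call a solution of Eq.~(\ref{map}) a $\delta$-orbit if $\lambda\leq\delta$ and each $\nu_t$ gives weight at most $\delta$ to bad profiles. The logit rule gives bad profiles a probability of at most $2Ne^{-\delta/T}$. Deterministic orbits are therefore $\delta$-orbits once $\lambda$ and $T$ are small. By Markov's inequality a stochastic update violates the condition with conditional probability at most $2N\delta^{-1}e^{-\delta/T}$. It thus suffices to prove (i) for $\delta$-orbits.

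Take $\delta$-orbits with $\delta\to0$ and bounded starting points. Their linear interpolations in $\tau$ are uniformly Lipschitz. Along a subsequence $Z$ converges locally uniformly and $\nu$ converges weakly. The limit solves $\dot Z=\sum_{\mathbf s}\nu(\mathbf s)F(\mathbf s)-Z$, with $\nu$ concentrated on profiles of highest-scoring actions.

Near the rota this solution is unique, and it is given by Eq.~(\ref{flow}). To see this, note that at most one player is tied at any time. Her own action does not affect her own scores, so she crosses the tie at non-zero speed whatever she plays. It follows that, on bounded time intervals during which the flow stays near the rota, $\delta$-orbits and their mean payoffs converge to those of the flow, uniformly in the starting point.

In case (i) the rota is asymptotically stable. We can therefore choose a small neighbourhood $\mathcal U$ and a time $\tau_0$ with three properties. Flow lines from $\overline{\mathcal U}$ stay within $\varepsilon/2$ of the rota, they lie in a compact subset of $\mathcal U$ at time $\tau_0$, and their mean payoffs over $[0,\tau_0]$ are within $\varepsilon/2$ of $\sigma+\Gamma$. For small $\delta$, every $\delta$-orbit from $\mathcal U$ then obeys these bounds with $\varepsilon$ in place of $\varepsilon/2$, and is in $\mathcal U$ again after $\lceil\tau_0/\lambda\rceil$ updates. Iterating proves (i).

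In case (ii), take coordinates $(\chi,\chi')$ on $\Sigma$, centred at $Z^*$, along the unstable and stable subspaces of $R$. For an adapted norm and small $\rho$, the map $R$ sends the box $|\chi|,\|\chi'\|\leq\rho$ into $\|\chi'\|<\rho$, and it sends the faces $\chi=\pm\rho$ into $\mp\chi>\rho$. For small $\delta$ the same strict inequalities relate the successive, relabelled crossings at which an interpolated deterministic orbit begins its turns. These crossings are transversal, so they depend continuously on the starting point.

Now start on the segment $\chi'=0$. The intermediate value theorem gives nested compact intervals of starting points, such that on the $k$-th interval the first $k$ crossings lie in the box and the $k$-th traces a curve joining the two faces. A point common to all these intervals has all its crossings in the box. For small $\rho$ and $\delta$ its orbit stays close to the rota, and its mean payoffs over each period are close to $\sigma+\Gamma$. This proves (ii).

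Results 1, 2 and 4(i) can apply together. Take a stable rota, set $\beta=\lambda^{2/3}$, and let $\lambda$ be small. The unique fixed point is then stable, and it coexists with $(N-1)!$ disjoint trapping regions. For $\varepsilon<\Gamma/2$, every player earns more in any of these regions than on any homogeneous orbit, including the fixed point.

Eq.~(\ref{pay}) lets a sole participant play the game, whereas in \cite{Hauert} she receives $\sigma$. In regime II the entries of Eq.~(\ref{rates}) involve only groups of at least $N-1\geq2$ participants. Results 3 and 4 for that regime therefore hold under the rules of \cite{Hauert} as well.

\section{Conclusion and outlook}\label{sec:concl}

Restricting attention to homogeneous players loses no interior fixed point of the well-mixed model of \cite{BG}. It can lose attractors, however. For every even $N\geq4$ there are open sets of payoff parameters for which learners with long memory sustain a schedule of contributions, although the learning rule involves neither communication nor reciprocity. For odd $N$ the same schedules exist on open sets of parameters, but they are always unstable. The payoff advantage of a rota can be small (see the Appendix), but it does not vanish as memory grows.

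We have not classified all attractors. In particular, we do not exclude more complicated stable schedules in odd groups. Nor do we exclude them at the values $r=1.8$, $\sigma=0.5$ of \cite{BG}, where only regime I applies, $B_2<B_1$, and no rota exists. Other open questions are how likely a random start is to reach a rota, and what replaces the parity law on a network.

\appendix
\section{A four-player example}

Take $N=4$, $r=4/3$ and $\sigma=1/9$, which lies in regime I. In units of $r/6$ we have $(a,b,g,\ell,g',\ell')=(1,\frac12,\frac52,2,\frac32,1)$. Thus $A=5$, $B_1=8$ and $B_2=17/2$, and
\[
P(\xi)=(\xi+1)(5\xi^3+3\xi^2-\tfrac72\xi-5),\qquad N_*=\frac{2\ln(7/6)}{\ln(17/16)}\approx5.09.
\]
The roots are $\zeta\approx1.0278$, the root $-1$, and a complex pair of modulus $\zeta^{-1/2}$. Eq.~(\ref{wN}) gives $w\approx2.407$, and the two upper bounds in Eq.~(\ref{exist}) are approximately $2.639$ and $3.972$. There are therefore six stable rotas. Averaging $m_i$ over a period gives $\Gamma\approx10^{-3}\sigma$.

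With the same $r$ and $\sigma$ but three players, $P(\xi)=5\xi^3+8\xi^2-\frac{17}2\xi-5$. Here $\zeta\approx1.0217$ and $w\approx1.769$, so rotas exist again. They are unstable, since $P$ now has a root near $-2.17$.

\end{document}
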